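# Doubly robust data fusion for heterogeneous treatment effects: an exact entropy threshold

Claude

*Autonomous unpublished manuscript*

**Abstract.** A trial and a confounded observational study jointly identify the heterogeneity of treatment effect (HTE) and the confounding function. Yang, Liu, Zeng and Wang (2020) attained the efficiency bound for these functions under a Donsker condition and rate conditions on two nuisance estimators. We show that the estimation errors of the nuisance functions can be removed from the remainder. Given convex working classes for the propensity score and the outcome mean, we construct one estimator whose remainder is the product of the two approximation errors plus $o_{\mathrm P}(N^{-1/2})$. Its Wald intervals are uniformly valid when either class is correct and the other is arbitrarily wrong, and it is efficient when the nuisance fits are also consistent. The classes need only have uniform entropy $o(\epsilon^{-2})$, and this condition is necessary for every pair of convex classes. A second estimator handles growing classes that can be learned only at arbitrarily slow rates, under a condition that is sharp up to logarithms.

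**Keywords:** Covariate balance; estimating equation; metric entropy; semiparametric efficiency; structural model.

## 1 Introduction

Trials are seldom large enough to describe how a treatment effect varies between patients. Observational studies are larger, but hidden confounding distorts their treatment contrasts. Yang et al. (2020) modelled this distortion by a confounding function and derived the efficient score for combining the two sources.

Their rate-double robustness theorem (Theorem 2) gives an efficient estimator under three main requirements. The estimated score must lie in a Donsker class, the propensity score must be estimated at rate $o(N^{-1/4})$, and the product of the propensity and outcome errors must be $o(N^{-1/2})$. Each error has an approximation part, due to the working model, and an estimation part, due to fitting it. Because of the second part, even an exactly correct model for one function cannot compensate for a poor model for the other.

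In this paper, we determine when the estimation parts can be eliminated. Let $a_e$ and $a_\mu$ be the approximation errors of two convex working classes. Theorem 1 gives an estimator with remainder $O_{\mathrm P}(a_ea_\mu)+o_{\mathrm P}(N^{-1/2})$ whenever both classes have uniform entropy $o(\epsilon^{-2})$. The estimator is not told which class is better, and one of the two errors may stay bounded away from zero. Theorem 2 shows that uniform doubly robust inference is impossible for any pair of convex classes violating this condition. Theorem 3 obtains the same remainder for growing classes with entropy $o(N)$ at a single scale slightly below $N^{-1/2}$.

Our results relate to three lines of work.

*Black-box nuisance learning.* Efficiency results for data fusion commonly assume $o(N^{-1/4})$ or product rates, following Chernozhukov et al. (2018); see, for example, Li (2024). The closest improvements concern the partially linear model. Let $s_e,s_\mu$ be the local Rademacher critical radii of the classes. Gu et al. (2026) obtained the rate $N^{-1/2}+a_\mu+s_\mu^2$, and efficiency, with an unrestricted propensity score. Gu (2026) and Hu and Simchi-Levi (2026) established the rate
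$$N^{-1/2}+a_ea_\mu+\min(a_es_\mu+s_e^2,\ a_\mu s_e+s_\mu^2)$$
when all four quantities vanish. This rate is optimal for the worst classes with given radii, and it is root-$N$ only if one radius is $O(N^{-1/4})$. Our theorems cover classes for which both radii are larger, by a polynomial factor in Theorem 3, and our lower bounds hold for each given class. Those authors allow nonconvex classes and slower regimes, which we do not study.

*Doubly robust inference.* Remainders that multiply approximation errors are known for linear series (Donald and Newey, 1994; Cattaneo et al., 2018). Related results hold for sparse models (Bradic et al., 2019; Tan, 2020). Benkeser et al. (2017) and Dukes et al. (2024) allow one inconsistent nuisance fit, under further conditions on the fitted functions. We need no basis or sparsity structure.

*Balancing and calibration.* Weights that balance a function class go back to Donoho (1994), Zubizarreta (2015), and Hirshberg and Wager (2021). Such weights treat the two nuisance functions asymmetrically. The new device here is to polarize the squared distance to the set of balanced weights, which gives a correction symmetric in treatment and outcome. We also use estimation over empirical nets (see Rakhlin et al., 2017), multiaccuracy boosting (Hébert-Johnson et al., 2018), and a decomposition of convex bodies in the style of Milman and Pisier (1987). The lower bounds use the random-sign mixtures of Ritov and Bickel (1990) and Robins et al. (2009). Mou et al. (2022) used shattered sets of convex classes for lower bounds with a known propensity score.

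## 2 Basic setup

### 2.1 Notation, structural models, and the efficient score

We observe Euclidean covariates $X$, a binary treatment $A$ and an outcome $Y$ in two independent i.i.d. samples. The trial ($S=1$) has size $n$ and the observational study ($S=0$) has size $m$. Let $N=n+m$ and $n/N\to\pi\in(0,1)$. Write $\mathrm E_s$ for expectation in study $s$, $\mathrm E=\pi\mathrm E_1+(1-\pi)\mathrm E_0$, and $\mathbb P_N$ for the sample average. The Euclidean norm is $|\cdot|$, and $\|\cdot\|$ is the $L_2$ norm in the observational study.

Let $e(X,S)$ be the propensity score, and let $\mu_a(X,S)$ and $\sigma_a^2(X,S)$ be the outcome mean and variance in arm $a$. The HTE is $\tau_\varphi(X)$, the confounding function is $\lambda_\phi(X)$, and $\psi=(\varphi,\phi)$ lies in a compact convex set $\Theta\subset\mathbb R^p$. Put
$$\gamma_\psi=\tau_\varphi(X)+(1-S)\lambda_\phi(X),\qquad \dot\gamma_\psi=\partial\gamma_\psi/\partial\psi,\qquad H_\psi=Y-A\gamma_\psi .$$

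**Assumption 1 (Structural model).** $\mathrm E[H_{\psi_0}\mid A,X,S]=\mu_0(X,S)$.

Yang et al. (2020, Proposition 2) derive this restriction from transportability, trial randomization and correct structural models.

**Assumption 2 (Regularity).** The trial propensity score is known. For a known constant $M\ge4$:

1. $|Y|\le M$, $\sigma_a^2\ge1/M$, and $1/M\le e\le1-1/M$.
2. $|\gamma_\psi|,|\dot\gamma_\psi|\le M$, and $\dot\gamma_\psi$ is $M$-Lipschitz in $\psi$.
3. $\psi_0$ is at least $1/M$ from the boundary of $\Theta$, and $\mathrm E(\gamma_\psi-\gamma_{\psi_0})^2\ge|\psi-\psi_0|^2/M$ on $\Theta$.

Bounded outcomes, strict overlap and a known trial design are not required by Yang et al. (2020); we impose them to obtain uniform statements.

For binary $A$, their efficient score can be rewritten as
$$S_{\rm eff}=\frac{\dot\gamma_{\psi_0}}{D}(A-e)(H_{\psi_0}-\mu_0),\qquad D=(1-e)\sigma_1^2+e\sigma_0^2 .$$
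The information is $\mathcal I=\mathrm E[\dot\gamma_{\psi_0}\dot\gamma_{\psi_0}^{\rm T}e(1-e)/D]$. We call $\hat\psi$ *efficient* if
$$\hat\psi-\psi_0=\mathcal I^{-1}\mathbb P_NS_{\rm eff}+o_{\mathrm P}(N^{-1/2}).$$

The law may change with $N$. We call $(\hat\psi,\hat V)$ *valid* on a model if, for some constant $C$ and along every sequence of laws in the model,
$$\mathrm P(\hat V\preceq CI)\to1,\qquad \frac{N^{1/2}v^{\rm T}(\hat\psi-\psi_0)}{(v^{\rm T}\hat Vv)^{1/2}}\rightsquigarrow\mathcal N(0,1)\quad\text{for each }v\ne0 .$$

### 2.2 Working classes

Let $\mathcal E$ and $\mathcal F$ be convex classes of functions of $X$, with values in $[1/M,1-1/M]$ and $[-M,M]$ respectively. They may depend on $N$. We assume that they are pointwise separable and take all selections measurable. Their approximation errors in the observational study are
$$a_e=\inf_{f\in\mathcal E}\|e-f\|,\qquad a_\mu=\inf_{f\in\mathcal F}\|\mu_0-f\| .$$
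The *uniform entropy* of a class at scale $\epsilon$ is the supremum, over finite sequences of points, of the log size of a smallest $\epsilon$-net of the class in the empirical $L_2$ norm.

**Condition 1.** Both uniform entropies are at most $\mathcal H(\epsilon)$, where $\mathcal H$ is a fixed nonincreasing function with $\epsilon^2\mathcal H(\epsilon)\to0$ as $\epsilon\to0$.

We also take as given two *auxiliary fits*, independent of the sample: $\tilde D(X,S)\in[1/M,M^2]$ for $D$, and $\tilde\mu(X,1)\in[-M,M]$ for the control mean in the trial. They affect only the variance and may be constants.

## 3 A bias-corrected integrative estimator

### 3.1 Pilot estimators

By Condition 1, there is a sequence $\kappa\to\infty$ with $\kappa\le\log N$ such that, for large $N$,
$$\mathcal H(N^{-1/2}\kappa^{-6})\le N\kappa^{-12},\qquad \mathcal H(N^{-1/4}\kappa^{-2})\le N^{1/2}\kappa^{-7}.\tag{1}$$
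Put $s=N^{-1/4}/\kappa$ and $t=N^{-1/2}/\kappa^2$. Each use of data below takes a fresh block of $n'=\lfloor N/\kappa^4\rfloor$ units. In the trial, $\tilde e=e$ throughout.

*Step 1.* Choose smallest empirical $s$-nets of $\mathcal E$ and $\mathcal F$ on one observational block. On another, fit $\tilde e$ and $\tilde\mu$ by least squares over these nets, using the controls for $\tilde\mu$.

*Step 2.* On one block from each study, let $\tilde\psi$ minimize the average of
$$A(1-\tilde e)\gamma_\psi^2-2\gamma_\psi(A-\tilde e)(Y-\tilde\mu).$$
Put $q=\dot\gamma_{\tilde\psi}/\tilde D$. With $q$ evaluated at $S=0$ and $[x]=\max\{-1,\min(x,1)\}$, define for $j\le p$
$$\mathcal K_j=q_j(\mathcal E-\mathcal E)+(\mathcal F-\mathcal F),\qquad \mathcal G=\bigcup_j\big\{[k/t],\ M^{-2}q_j[k/t]:k\in\mathcal K_j\big\}.$$
Each $\mathcal K_j$ is symmetric and convex. The class $\mathcal G$ is symmetric and bounded by one.

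*Step 3.* Calibrate $f=\tilde e$ against $Z=A$, and $f=\tilde\mu$ against $Z=H_{\tilde\psi}$, as follows. If some $c\in\mathcal G$ makes the average of $(Z-f)c$ on an observational block exceed $2/\kappa$, replace $f$ by $f+c/\kappa$ and repeat. After each update, truncate $\tilde e$ to $[1/M,1-1/M]$ and $\tilde\mu$ to $[-2M,2M]$. Stop when no such $c$ exists, or after $\lceil16M^2\kappa^2\rceil+1$ rounds.

**Proposition 1.** Suppose Assumptions 1–2 and Condition 1 hold and $a_ea_\mu\to0$. Then:

(a) $\tilde\psi-\psi_0=o_{\mathrm P}(1)$.

(b) $\|e-\tilde e\|=O_{\mathrm P}(a_e+s)$ and $\|\mu_0-\tilde\mu\|=O_{\mathrm P}(a_\mu+s)$.

(c) The distance from $e-\tilde e$ to $\mathcal E-\mathcal E$ is $O_{\mathrm P}(a_e)$, and that from $\mu_0-\tilde\mu$ to $\mathcal F-\mathcal F$ is $O_{\mathrm P}(a_\mu)$.

(d) $\sup_{c\in\mathcal G}\{|\mathrm E_0[(e-\tilde e)c]|+|\mathrm E_0[(\mu_0-\tilde\mu)c]|\}=o_{\mathrm P}(1)$.

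These steps use $O(N/\kappa^2)=o(N)$ units. We keep the symbols $m$, $N$ and $\mathbb P_N$ for the remaining sample, which changes none of the asymptotic statements.

### 3.2 Correction by polarization

Fix a coordinate $j$, and index the remaining observational units by $1,\dots,m$. Let $K\subset\mathbb R^m$ be the closure of $\{(k(X_i))_{i\le m}:k\in\mathcal K_j\}$. With tolerance $b=m\kappa t=o(N^{1/2})$, define the set of balanced vectors and the distance to it,
$$\mathcal C=\Big\{w\in\mathbb R^m:\sup_{k\in K}\langle w,k\rangle\le b\Big\},\qquad \delta(v)=\min_{w\in\mathcal C}|v-w| .$$
The polarization of $\delta^2$ is
$$\beta(x,y)=\tfrac14\{\delta(x+y)^2-\delta(x-y)^2\}.\tag{2}$$
If $K$ were a linear space, $\beta(x,y)$ would be the inner product of the projections of $x$ and $y$ onto it. Subtracting it would then amount to least squares adjustment.

Polarization cancels symmetric independent noise, but our residuals are skewed and merely uncorrelated. We therefore average over artificial noise. For $u\in[-1/2,1/2]^m$, let $\mathsf L_u$ be the law with density
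$$\prod_{i\le m}\tfrac12(1+u_i\operatorname{sgn}x_i)\exp(-|x_i|).$$
It has mean $u$, and we write $\mathsf L_uF$ for the integral of $F$. Define
$$B_j(u,r)=(\mathsf L_u\otimes\mathsf L_r)\,\beta .\tag{3}$$

With $L=2M^2$, the residual vectors
$$u_j=\big(q_j(A-\tilde e)/L\big)_{i\le m},\qquad r_\psi=\big((H_\psi-\tilde\mu)/L\big)_{i\le m}$$
lie in $[-1/2,1/2]^m$. The corrected estimating function has coordinates
$$\Psi_j(\psi)=\mathbb P_N[q_j(A-\tilde e)(H_\psi-\tilde\mu)]-N^{-1}L^2B_j(u_j,r_\psi).\tag{4}$$
Let $\hat\psi$ be a zero of $\Psi$ nearest to $\tilde\psi$, or $\tilde\psi$ itself if there is no zero. The variance estimator is the usual sandwich $\hat V=\hat J^{-1}\hat\Sigma\hat J^{-1}$, where
$$\hat J=\mathbb P_N[q\dot\gamma_{\tilde\psi}^{\rm T}A(1-\tilde e)],\qquad \hat\Sigma=\mathbb P_N[qq^{\rm T}(A-\tilde e)^2(H_{\tilde\psi}-\tilde\mu)^2].$$
We study the statistical properties of this construction and make no claim about its computational cost.

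## 4 Asymptotic properties

### 4.1 Robustness to errors in either working class

Holding the pilots fixed, define
$$J=\mathrm E[q\dot\gamma_{\tilde\psi}^{\rm T}e(1-\tilde e)],\qquad \xi=q\{(A-\tilde e)(H_{\psi_0}-\tilde\mu)-(e-\tilde e)(\mu_0-\tilde\mu)\}.$$
Assumption 1 gives $\mathrm E[\xi\mid X,S]=0$.

**Theorem 1 (Double robustness in approximation error).** Suppose Assumptions 1–2 and Condition 1 hold. Along every sequence of laws with $a_ea_\mu\to0$,
$$\hat\psi-\psi_0=J^{-1}\mathbb P_N\xi+O_{\mathrm P}(a_ea_\mu)+o_{\mathrm P}(N^{-1/2}).\tag{5}$$
The pair $(\hat\psi,\hat V)$ is valid on any model in which $a_ea_\mu=o(N^{-1/2})$. If, in addition, $a_e\to0$, $a_\mu\to0$ and the auxiliary fits are $L_2$-consistent, all at arbitrary rates, then $\hat\psi$ is efficient.

If each class consists of one independently trained fit, the correction vanishes and we recover the usual product condition. With larger classes, only the best approximations in the classes matter. Whenever $\hat\psi$ is efficient, it has the full precision gain over the trial estimator calculated by Yang et al. (2020, Theorem 3).

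**Remark 1.** Condition 1 admits non-Donsker classes. Let $h_{lk}$ be the Haar functions on $[0,1]$, with values $\pm1$ on supports of length $2^{-l}$, and consider
$$\Big\{\sum_{l\ge1}(l2^l)^{-1/2}\sum_k\theta_{lk}h_{lk}:|\theta_{lk}|\le1\Big\}.$$
Its members oscillate by at most $C(l2^l)^{-1/2}$ on each of $2^l$ intervals, so at larger scales it shatters at most $2^l$ points. Lemma 6 then gives Condition 1.

Under the uniform design, the levels $N^{1/2}\le2^l\le N$ form a subclass of radius $o(N^{-1/4})$ with Rademacher average of order $(\log N/N)^{1/2}$. Hence the class is not Donsker, and its critical radius is not $O(N^{-1/4})$.

### 4.2 Necessity of the entropy condition

The *union model* contains all laws satisfying Assumptions 1–2 with $e(\cdot,0)\in\mathcal E$ or $\mu_0(\cdot,0)\in\mathcal F$. The covariate distribution and the other nuisance function are otherwise unrestricted. The *constant structural model* has $\tau_\varphi\equiv\varphi$, $\lambda_\phi\equiv\phi$ and $\Theta=[-1,1]^2$.

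The lower bounds need room to perturb the law. In Theorems 2 and 3(ii), we therefore take $|f|\le1$ on $\mathcal F$, $2/M\le f\le1-2/M$ on $\mathcal E$, and $M$ larger than a constant depending on $\pi$.

**Theorem 2 (Exact threshold).** For fixed convex classes $\mathcal E$ and $\mathcal F$, the following are equivalent.

(a) Both classes have uniform entropy $o(\epsilon^{-2})$.

(b) For every structural model, some estimator is valid on the union model and efficient at each fixed law in it.

(c) For the constant structural model, some estimator is valid on the union model.

### 4.3 Growing classes with arbitrarily slow learning rates

Condition 1 implies that each class can be learned at rate $o(N^{-1/4})$. A different kernel $\beta$ removes this requirement at a logarithmic cost in scale. Let $\mathcal H_N$ be the larger of the uniform entropies of convex classes $\mathcal E_N$ and $\mathcal F_N$.

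**Theorem 3 (Growing classes).** Suppose Assumptions 1–2 hold.

(i) If $\mathcal H_N(N^{-1/2}\log^{-3}N)=o(N)$, there is an estimator for which all conclusions of Theorem 1 hold along sequences with $a_e\to0$ and $a_\mu\to0$.

(ii) Suppose $\mathcal H_N(\epsilon_N)\ge N\log^4N$ for some $\epsilon_N$ with $N^{1/2}\epsilon_N\to\infty$. Then, in the constant structural model, there is $\alpha_N\to0$ such that no estimator is valid on the laws with $a_ea_\mu=0$ and $a_e+a_\mu\le\alpha_N$.

**Remark 2.** Part (i) covers the sum of two sets: a uniformly bounded convex subset of a linear space of dimension $k=o(N/\log N)$, and the convex hull of a fixed bounded VC-subgraph class. The latter has entropy $O(\epsilon^{-2+c})$ for some $c>0$ (van der Vaart and Wellner, 1996, Section 2.6). For step functions on $k\asymp N^{0.9}$ equally likely cells, the squared critical radius is at least of order $N^{-0.1}$. Bounds based on that radius then give $N^{-0.1}$ at best, whereas Theorem 3 gives $N^{-1/2}+a_ea_\mu$.

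## 5 Proofs of the main results

### 5.1 A roadmap and preliminaries

Constants $C$ and $c$ may change between lines. Fix $j$ and drop it from the notation. Conditional on the pilots and covariates, let $h$ and $g$ be the means of $u$ and $r_{\psi_0}$:
$$h=\big(q_j(e-\tilde e)/L\big)_{i\le m},\qquad g=\big((\mu_0-\tilde\mu)/L\big)_{i\le m}.$$
The conditional bias of the uncorrected score is $L^2\langle h,g\rangle/N$. Our main task is to show that, for every $\varrho_N\to0$ and uniformly over $|\psi-\psi_0|\le\varrho_N$,
$$B(u,r_\psi)=\langle h,g\rangle+O_{\mathrm P}(Na_ea_\mu)+o_{\mathrm P}(N^{1/2}+N|\psi-\psi_0|).\tag{6}$$

**Lemma 1.** Equation (6) and Proposition 1(a)–(b), with $s\to0$, imply the conclusions of Theorem 1.

*Proof.* Let $\Sigma=\mathrm E[\xi\xi^{\rm T}]$. Conditioning on $(A,X,S)$ gives $\Sigma\succeq\mathrm E[qq^{\rm T}(A-\tilde e)^2\sigma_A^2]$. By Assumption 2 and (a), the eigenvalues of $J$ and $\Sigma$ lie in a fixed compact subset of $(0,\infty)$ with probability tending to one.

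Use $A(A-\tilde e)=A(1-\tilde e)$, a Taylor expansion and (6) in (4). Uniformly on shrinking balls,
$$\Psi(\psi)=\mathbb P_N\xi-J(\psi-\psi_0)+O_{\mathrm P}(a_ea_\mu)+o_{\mathrm P}(N^{-1/2}+|\psi-\psi_0|).\tag{7}$$
If $\varrho_N\to0$ slowly, the continuous map $\psi\mapsto\psi+J^{-1}\Psi(\psi)$ sends the ball of radius $\varrho_N$ about $\psi_0$ into itself with probability tending to one. Brouwer's theorem gives a zero in this ball. The zero nearest to $\tilde\psi$ is therefore consistent, and (7) yields (5).

Since $\min(a_e,a_\mu)\to0$, the bounded function $(e-\tilde e)(\mu_0-\tilde\mu)$ tends to zero in $L_2$. Hence $\hat\Sigma-\Sigma$ and $\hat J-J$ are $o_{\mathrm P}(1)$. Lyapunov's theorem, conditional on the pilots, gives validity.

If all fits are consistent, then $J-\mathcal I=o_{\mathrm P}(1)$ and $\mathrm E|\xi-S_{\rm eff}|^2=o_{\mathrm P}(1)$. Both scores are centred in each study, so efficiency follows. ∎

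**Lemma 2.** Let $F$ be locally Lipschitz with polynomially bounded gradient, and let $u,u'\in[-1/2,1/2]^m$. Then
$$\operatorname{var}_{\mathsf L_u}F\le12\,\mathsf L_u|\nabla F|^2,\qquad |\mathsf L_uF-\mathsf L_{u'}F|\le4|u-u'|\sup_{v\in[u,u']}(\mathsf L_v|\nabla F|^2)^{1/2}.$$
In particular, $|\mathsf L_uF-\mathsf L_{u'}F|\le4|u-u'|$ for every vector-valued 1-Lipschitz $F$.

*Proof.* The Laplace law satisfies the Poincaré inequality with constant 4 (Bobkov and Ledoux, 1997). Each factor of $\mathsf L_u$ has density in $[1/2,3/2]$ relative to it, and so satisfies the inequality with constant 12. Tensorization gives the first claim.

The derivative of $\mathsf L_vF$ in direction $z$ is the covariance of $F$ with $\sum_iz_i\operatorname{sgn}x_i/(1+v_i\operatorname{sgn}x_i)$. This sum has variance at most $4|z|^2/3$, so Cauchy–Schwarz gives the second claim. Taking inner products with unit vectors gives the last. ∎

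Given the data, draw $(U,R)\sim\mathsf L_u\otimes\mathsf L_{r_\psi}$. Then $B(u,r_\psi)$ is the conditional mean of $\beta(U,R)$ given the data. Let $g_\psi$ be the mean of $r_\psi$ given the covariates. Given only the covariates and pilots, the pairs $(U_i,R_i)$ are independent. Their densities relative to two independent Laplace variables are
$$(1+h_i\operatorname{sgn}x)(1+g_{\psi,i}\operatorname{sgn}y)+c_i\operatorname{sgn}x\operatorname{sgn}y,\qquad |c_i|\le C|\psi-\psi_0|.\tag{8}$$
Here $c_i$ is the conditional covariance of $u_i$ and $r_{\psi,i}$, and its bound follows from Assumption 1. In particular, at $\psi_0$ the conditional law of $(U,R)$ is exactly $\mathsf L_h\otimes\mathsf L_g$.

Finally, let $d(v)$ be the Euclidean distance from $v$ to $K$. Proposition 1(b)–(c) and Markov's inequality give
$$\frac{|h|}{\sqrt m}=O_{\mathrm P}(a_e+s),\quad \frac{|g|}{\sqrt m}=O_{\mathrm P}(a_\mu+s),\quad \frac{d(h)}{\sqrt m}=O_{\mathrm P}(a_e),\quad \frac{d(g)}{\sqrt m}=O_{\mathrm P}(a_\mu).\tag{9}$$

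### 5.2 Proof of Proposition 1

*Step 1.* We use Theorem 11.2 of Györfi et al. (2002). For a uniformly bounded class with uniform entropy $\mathcal H'$, it bounds the probability that some member has $\|f\|>2\|f\|_{n'}+s$ by $3\exp\{\mathcal H'(cs)-cn's^2\}$. Here $\|\cdot\|_{n'}$ is the empirical norm.

By (1), $1+\mathcal H(cs)=o(n's^2)$ for every fixed $c>0$. Applying the bound to $\mathcal E-\mathcal E$ and $\mathcal F-\mathcal F$ shows that the nets are $3s$-nets for $\|\cdot\|$ with probability tending to one.

The excess loss $(A-f)^2-(A-e)^2$ is bounded, with mean $\|f-e\|^2$ and variance at most $C\|f-e\|^2$. By Bernstein's inequality and a union bound, with probability tending to one its block average is within $\|f-e\|^2/2+s^2$ of its mean throughout the net. This proves (b) for the initial $\tilde e$. The same argument with the factor $1-A$, together with overlap, applies to the initial $\tilde\mu$.

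*Step 2.* The criterion at $\psi$ minus its value at $\psi_0$ is the average of
$$A(1-\tilde e)(\gamma_\psi-\gamma_{\psi_0})^2-2(\gamma_\psi-\gamma_{\psi_0})(A-\tilde e)(H_{\psi_0}-\tilde\mu).$$
Write $\gamma_\psi-\gamma_{\psi_0}=(\psi-\psi_0)^{\rm T}\bar\gamma_\psi$, where $\bar\gamma_\psi$ averages the gradient along the segment. This is a bounded Lipschitz parametric family, so the relevant averages converge uniformly at rate $n'^{-1/2}$. The first term averages to at least $c|\psi-\psi_0|^2$ with probability tending to one. Consequently,
$$|\tilde\psi-\psi_0|=O_{\mathrm P}\{(a_e+s)(a_\mu+s)+n'^{-1/2}\}.$$
This is both $o_{\mathrm P}(1)$ and $O_{\mathrm P}(a_\mu+s)$.

*Step 3.* By (1), $\mathcal G$ has an empirical $C\kappa^{-4}$-net of log size $CN\kappa^{-12}$. Its Rademacher average on $n'$ or more points is therefore $O(\kappa^{-4})$. Apply symmetrization, contraction and a union bound over the $O(\kappa^2)$ fresh blocks. With probability $1-O(1/\kappa)$, every block average in Step 3 is within $1/\kappa$ of its mean, uniformly over $\mathcal G$.

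Work on this event and put $\nu=\mathrm E_0[Z\mid X]$. An update implies $\mathrm E_0[(\nu-f)c]\ge1/\kappa$. It can thus occur only if $\|\nu-f\|\ge1/\kappa$, and it lowers $\|\nu-f\|^2$ by at least $1/\kappa^2$. The procedure therefore ends by finding no violation, and then
$$\sup_{c\in\mathcal G}|\mathrm E_0[(\nu-f)c]|\le3/\kappa .$$
For the propensity score, $\nu=e$. For the outcome, $|\nu-\mu_0|\le M|\tilde\psi-\psi_0|$. This proves (d) and preserves (b).

If no update occurs, the pilot lies in its class and (c) is immediate. Otherwise, let $a$ be the relevant approximation error. For a large constant $\Lambda$, the initial error $\|\nu-f\|$ and the final pilot error are both at most $\Lambda(a+s)$ with probability arbitrarily near one. An update then forces $\Lambda(a+s)\ge1/\kappa$. Since $\kappa s\to0$, this gives $a\ge s$ for large $N$. The final error is then at most $2\Lambda a$, and (c) follows because the difference class contains zero. ∎

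### 5.3 Proof of Theorem 1

The first lemma is deterministic and is the source of double robustness.

**Lemma 3.** For all $h,g\in[-1/2,1/2]^m$,
$$|\langle h,g\rangle-B(h,g)|\le b+4|h|\,d(g)+|g|^2 .$$
The same bound holds with $h$ and $g$ exchanged.

*Proof.* Let $\Pi$ be the projection onto $\mathcal C$. It is odd and 1-Lipschitz, and $\nabla(\delta^2/2)(v)=v-\Pi v$. The function $\Gamma(x,y)=\langle x,y\rangle-\beta(x,y)$ is symmetric, is odd in each argument, and satisfies
$$\nabla_y\Gamma(x,y)=\tfrac12\{\Pi(x+y)+\Pi(x-y)\}\in\mathcal C .$$
Put $G(y)=\mathsf L_h\Gamma(\cdot,y)$. Then $G$ is odd, and $\nabla G$ is 1-Lipschitz with values in $\mathcal C$. The displayed gradient is odd and 1-Lipschitz in $x$, so its $\mathsf L_0$-mean is zero. Lemma 2 therefore gives $|\nabla G|\le4|h|$.

Let $v^{(i)}$ be $v$ with coordinate $i$ set to zero. The Laplace density $p_0$ satisfies $p_0'=-p_0\operatorname{sgn}$, so integration by parts gives
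$$\frac{\partial}{\partial v_i}\mathsf L_vG=\mathsf L_{v^{(i)}}[G\operatorname{sgn}y_i]=\mathsf L_{v^{(i)}}\partial_iG .$$
Since $\partial_iG$ is 1-Lipschitz, the same identity applied to $\partial_iG$ gives
$$|\mathsf L_v\partial_iG-\mathsf L_{v^{(i)}}\partial_iG|\le|v_i| .$$
Integrate along $v=\theta g$, $0\le\theta\le1$, and use $\mathsf L_0G=0$. This yields
$$|\mathsf L_gG-\langle z,g\rangle|\le|g|^2,\qquad z=\int_0^1\mathsf L_{\theta g}\nabla G\,{\rm d}\theta .$$
By convexity, $z\in\mathcal C$ and $|z|\le4|h|$. Splitting $g$ at its nearest point in $K$ gives $|\langle z,g\rangle|\le b+4|h|d(g)$. Finally, $\mathsf L_gG=\langle h,g\rangle-B(h,g)$. The symmetry of $\Gamma$ gives the exchanged bound. ∎

The second lemma shows that the residuals are close to being balanced, although $b=o(N^{1/2})$.

**Lemma 4.** At $\psi=\psi_0$, the expectation of $\delta(U\pm R)^2$ given the pilots is $o_{\mathrm P}(m)$.

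*Proof.* The support function of $\mathcal C$ is $b\|\cdot\|_K$, where $\|\cdot\|_K$ is the gauge of $K$. Convex duality gives
$$\tfrac12\delta(v)^2=\sup_x\{\langle v,x\rangle-\tfrac12|x|^2-b\|x\|_K\}.$$
Suppose $\max_i|v_i|\le\Lambda\le2\kappa$. We may restrict the supremum to $b\|x\|_K\le m\Lambda^2/2$, because the objective is negative otherwise. Since $b=m\kappa t$, this restriction implies $x/\Lambda\in K/t$. Replacing $x_i$ by $\Lambda[x_i/\Lambda]$ does not decrease $v_ix_i-x_i^2/2$. Hence
$$\delta(v)^2\le2\Lambda\sup_{k\in\mathcal K_j}\sum_iv_i[k(X_i)/t].\tag{10}$$

Apply (10) to $U\pm R$ truncated coordinatewise at a fixed $\Lambda$. The variables $|U_i|$ and $|R_i|$ are standard exponential, so the first two absolute moments of each truncation error are $O(\exp(-\Lambda/2))$. The triples $(X_i,U_i,R_i)$ are i.i.d. By Proposition 1(d), the mean of $(U_i\pm R_i)[k(X_i)/t]$ is $o_{\mathrm P}(1)$ uniformly in $k$.

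Symmetrization, the Rademacher bound for $\mathcal G$ and the Lipschitz property of $\delta$ now bound the expectation of $\delta(U\pm R)^2/m$ by
$$C\{\Lambda^2\kappa^{-4}+\Lambda\,o_{\mathrm P}(1)+\Lambda\exp(-\Lambda/2)\}.$$
Let $N\to\infty$ and then $\Lambda\to\infty$. ∎

We now prove (6) by treating the mean, the variance and the dependence on $\psi$.

*Mean.* By (8), the mean of $B(u,r_{\psi_0})$ given the covariates is $B(h,g)$. Suppose $a_\mu\le a_e$. Lemma 3 and (9) give
$$|B(h,g)-\langle h,g\rangle|\le b+m\,O_{\mathrm P}\{(a_e+s)a_\mu+(a_\mu+s)^2\}=b+m\,O_{\mathrm P}(a_ea_\mu+s^2).$$
If $a_e<a_\mu$, the exchanged bound gives the same conclusion. Both $b$ and $ms^2$ are $o(N^{1/2})$.

*Variance.* Put $\Delta(x,y)=\delta(x+y)+\delta(x-y)$, so that $|\nabla\beta|\le\Delta$. Jensen's inequality, (8), and Lemmas 2 and 4 bound the variance of $B(u,r_{\psi_0})$ given the covariates by
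$$12(\mathsf L_h\otimes\mathsf L_g)\Delta^2=o_{\mathrm P}(m).$$

*Dependence on $\psi$.* Lemma 4 also gives $\bar\Delta:=(\mathsf L_u\otimes\mathsf L_{r_{\psi_0}})\Delta=o_{\mathrm P}(m^{1/2})$. Since $\Delta$ is 3-Lipschitz, Lemma 2 gives, for every $r\in[-1/2,1/2]^m$,
$$\{(\mathsf L_u\otimes\mathsf L_r)\Delta^2\}^{1/2}\le\bar\Delta+C|r-r_{\psi_0}|+C .$$
Applying Lemma 2 to $\beta$, we obtain
$$|B(u,r_\psi)-B(u,r_{\psi_0})|\le C|r_\psi-r_{\psi_0}|\,(\bar\Delta+|r_\psi-r_{\psi_0}|+1).$$
Because $|r_\psi-r_{\psi_0}|\le Cm^{1/2}|\psi-\psi_0|$, the right side is $o_{\mathrm P}(N|\psi-\psi_0|)$ uniformly on shrinking balls. This proves (6), and Lemma 1 completes the proof. ∎

### 5.4 Proof of Theorem 3(i)

Put $\epsilon_0=N^{-1/2}\log^{-3}N$. Choose $n'=o(N)$ and $s\to0$ with $s/\epsilon_0\to\infty$ and $1+\mathcal H_N(\epsilon_0)=o(n's^2)$. Use only Steps 1 and 2 of Section 3.1. Their proofs give Proposition 1(a)–(c), and hence (9).

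Define $K$ and $\mathcal C$ as before, now with $b=m^{1/2}\log^{-1/4}m$.

**Lemma 5.** There is a subspace $\mathcal V$, depending only on $K$, with $\dim\mathcal V=o(m)$ and the following property. Let $\Pi_\perp$ be the projection onto $\mathcal V^\perp$. If $W\sim\mathsf L_v$ with $v\in[-1/2,1/2]^m$, then for large $m$,
$$\mathrm P\{\Pi_\perp(W-v)\notin\mathcal C/2\}\le m^{-8}.$$

*Proof.* Let $K'$ be the sum of $K$ and the Euclidean ball of radius $\epsilon_0\sqrt m$. It is covered by $\exp\{o(m)\}$ balls of radius $C\epsilon_0\sqrt m$. Let $Z$ be a standard Gaussian vector. The $\ell$-position theorem (Pisier, 1989, Chapters 2–3) gives, for any symmetric convex body $K'\subset\mathbb R^m$, a positive definite matrix $T$ with
$$\mathrm E\|TZ\|_{K'}\le1,\qquad \mathrm E\sup_{k\in K'}\langle T^{-1}Z,k\rangle\le Cm\log m .$$
Let $\mathcal V$ be spanned by the eigenvectors of $T$ with eigenvalue above $\theta=\epsilon_0\log^{1/8}m$, and let $l=\dim\mathcal V$.

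The projection of $TZ$ onto $\mathcal V$ has density at most $(2\pi\theta^2)^{-l/2}$, where $\pi$ here is the circle constant. Also, $TZ\in2K'$ with probability at least $1/2$. The covering and the volume of an $l$-dimensional ball therefore give
$$\tfrac12\le\exp\{o(m)\}\Big(\frac{C\epsilon_0\sqrt m}{\theta\sqrt l}\Big)^l .$$
Since $\theta/\epsilon_0\to\infty$, this forces $l=o(m)$.

Next, $\Pi_\perp\preceq\theta^2T^{-2}$. Comparison of Gaussian covariances gives
$$\mathrm E\sup_{k\in K}\langle\Pi_\perp Z,k\rangle\le C\theta m\log m .$$
Take moments of order $8\log m$. The corresponding norm of $\max_i|W_i-v_i|$ is $O(\log m)$. Symmetrization, contraction and the Kahane–Khintchine inequality thus bound the corresponding norm of $\sup_{k\in K}\langle\Pi_\perp(W-v),k\rangle$ by
$$C\log^{3/2}m\cdot\theta m\log m=O(m^{1/2}\log^{-3/8}m)=o(b).$$
Here we also used that Rademacher averages are at most a constant times Gaussian averages. Markov's inequality finishes the proof. ∎

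Let $\Pi$ now be the projection onto $\mathcal C'=\mathcal C\cap\mathcal V^\perp$. Define the estimator by (3) and (4), with (2) replaced by
$$\beta(x,y)=\langle x,y\rangle-\langle\Pi x,\Pi y\rangle .$$
By Lemma 1, it suffices to prove (6).

*A deterministic inequality.* The following is a version of the basic inequality for the lasso. Suppose $W=v+\zeta$ and $\Pi_\perp\zeta\in\mathcal C/2$. Put
$$y=\Pi W-\Pi_\perp\zeta\in\tfrac32\mathcal C',\qquad \sigma=\sup_{z\in\mathcal C'}\langle z,W-\Pi W\rangle=\langle\Pi W,W-\Pi W\rangle .$$
Then
$$\sigma/2\le\langle y,W-\Pi W\rangle=\langle y,v\rangle-|y|^2\le\tfrac32b+|y|d(v)-|y|^2,$$
and hence
$$\sigma+|y|^2\le3b+d(v)^2.\tag{11}$$

*Expansion at a fixed $\psi$.* Condition on the covariates and pilots. Write $U=h+\zeta$ and $R=g_\psi+\zeta'$. Let $y,y'$ be the corresponding vectors above, each set to zero when its event in Lemma 5 fails. On both events,
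$$\beta(U,R)=\langle h,g_\psi\rangle+\langle\zeta,(I-\Pi_\perp)\zeta'\rangle+\langle h-y,\zeta'\rangle+\langle\zeta,g_\psi-y'\rangle-\langle y,y'\rangle.\tag{12}$$
Both sides have fourth moment $O(m^4)$, so their difference has second moment $o(1)$.

On both events, $\langle y,y'\rangle=\langle y,g_\psi\rangle-\langle y,R-\Pi R\rangle$. By (11),
$$|\langle y,y'\rangle|\le C\{b+d(h)d(g_\psi)+d(g_\psi)^2\}.$$
The exchanged bound also holds. Using the smaller one gives
$$|\langle y,y'\rangle|\le C\{b+d(h)d(g_\psi)\}.$$

By (8), the second term of (12) has mean $O(l|\psi-\psi_0|)$ and variance $O(l)$, where $l=\dim\mathcal V$. Conditional on $U$, the third term has mean at most $C\sqrt m\,|h-y|\,|\psi-\psi_0|$ in absolute value, and variance at most $2|h-y|^2$. The fourth term is treated in the same way, conditional on $R$.

We have $|g_\psi-g|\le C\sqrt m|\psi-\psi_0|$. By (9), (11) and $a_e,a_\mu\to0$, the norms of $h$, $g_\psi$, $y$ and $y'$ are bounded on $|\psi-\psi_0|\le\varrho_N$ by one quantity that is $o_{\mathrm P}(\sqrt m)$ and depends only on the covariates and pilots. Taking conditional means given the data in (12), and using Jensen's inequality, we obtain
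$$|B(u,r_\psi)-\langle h,g\rangle|\le C\{b+d(h)d(g)\}+\omega m|\psi-\psi_0|+Z_\psi .\tag{13}$$
Here $\omega=o_{\mathrm P}(1)$ depends only on the covariates and pilots, and $Z_\psi\ge0$ has conditional second moment at most $\omega^2m$.

*Uniformity in $\psi$.* We have $B(u,r)=\langle u,r\rangle-\langle\mathsf L_u\Pi,\mathsf L_r\Pi\rangle$. By Lemma 2, $B(u,r_\psi)$ is therefore $Cm$-Lipschitz in $\psi$.

Fix $\eta\in(0,1)$. For each $i\ge0$, cover the ball of radius $\min(\varrho_N,2^im^{-1/2})$ about $\psi_0$ by at most $(3/\eta)^p$ of its points, with mesh $\eta2^im^{-1/2}$. By Chebyshev's inequality, the conditional probability that $Z_\psi>\eta2^i\sqrt m$ at some point of the $i$th net, for some $i$, is at most $C\eta^{-p-2}\omega^2$.

Outside this event, the Lipschitz bound extends (13) to the whole ball, with $Z_\psi$ replaced by $C(\eta+\omega)(\sqrt m+m|\psi-\psi_0|)$. Since $\eta$ is arbitrary, (9) gives (6). ∎

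### 5.5 Proofs of Theorem 2 and Theorem 3(ii)

A class *$s$-shatters* $x_1,\dots,x_k$ if there are levels $z_i$ such that, for every $\varepsilon\in\{\pm1\}^k$, some member satisfies $\varepsilon_i\{f(x_i)-z_i\}\ge s$ for all $i$. Let $\operatorname{fat}(s)$ be the largest such $k$.

A convex class then takes every value in the cube $z+[-s,s]^k$ on these points. To see this, fix one coordinate at a time by convex combinations of functions whose sign patterns differ only there.

The next comparison is of a known type (see Rudelson and Vershynin, 2006). We prove the form we need.

**Lemma 6.** For $0<\epsilon<1$, the uniform entropy of a class bounded by one, at scale $C\epsilon$, is at most
$$C\sum_{l\ge0:\,2^l\epsilon<1}(l+1)^2\operatorname{fat}(2^l\epsilon/4).$$
In particular, $s^2\operatorname{fat}(s)\to0$ implies uniform entropy $o(\epsilon^{-2})$.

*Proof.* We use Corollary 2.5 of Mendelson and Vershynin (2002). Suppose any two elements of a set $\mathcal A\subset\{1,\dots,17\}^k$ differ by at least 3 on at least a fraction $\eta$ of the coordinates. Then $\log|\mathcal A|\le Cv\log^2(17/\eta)$. Here $v$ is the largest number of coordinates on which the projection of $\mathcal A$ contains a product of two-point sets with gaps at least 3.

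Fix $k$ points and put $w_l=2^l\epsilon$. Start with the approximation $f^*=0$ and descend through the levels $l$ in the sum. At level $l$, round the vectors $[(f-f^*)/w_{l+1}]$ to multiples of $1/8$. Choose a maximal subset separated as above, with $\eta=8^{-l-1}$. Its log size is at most $C(l+1)^2\operatorname{fat}(w_{l+1}/8)$.

Each clipped vector is within $1/2$ of a member of this subset outside a fraction $\eta$ of the coordinates. Add $w_{l+1}$ times that member to $f^*$.

A coordinate that never fails ends with error at most $\epsilon$. One that first fails at level $l$ ends with error at most $6w_l$. The mean squared error is thus at most $\epsilon^2+36\sum_l8^{-l-1}w_l^2\le C\epsilon^2$. Multiplying the numbers of choices gives the bound; moving the centres into the class at most doubles the radius. The last claim follows by dominated convergence. ∎

**Lemma 7.** Suppose $\mathcal E$ or $\mathcal F$ $s$-shatters $k$ points. Let $0<\alpha\le1/M$ and $0<\phi_1\le\alpha s/2$. In the constant structural model, there are two finite families of laws in the union model, with $\phi=0$ and $\phi=\phi_1$ respectively, and with $a_e+a_\mu\le2\alpha$. Their uniform mixtures of sample distributions are within total variation distance $C\phi_1m/(\alpha\sqrt k)$.

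*Proof.* Fix one trial law with $\varphi=0$. Let the observational covariates be uniform on the shattered points, and let $Y\in\{-2,2\}$. Let $(\bar e_i)$ and $(\bar\mu_i)$ be the values on these points of members of $\mathcal E$ and $\mathcal F$. For the shattering class, take the centre of its cube. For independent uniform signs $\varepsilon_i$, set
$$e(x_i,0)=\bar e_i+\alpha_i\varepsilon_i,\qquad \mu_0(x_i,0)=\bar\mu_i-\bar e_i\phi+\alpha_i'\varepsilon_i,\qquad \mu_1=\mu_0+\phi,$$
where $\alpha_i\alpha_i'=-\bar e_i(1-\bar e_i)\phi$.

If $\mathcal F$ shatters, take $\alpha_i=\alpha$. If $\mathcal E$ shatters, take $\alpha_i'=\alpha$. The function modelled by the shattering class moves by at most $2\phi/\alpha\le s$, so it can be taken in that class. The other function is within $2\alpha$ of its class. Assumption 2 holds.

After averaging over $\varepsilon_i$, one observation at $x_i$ has
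$$\mathrm E[A]=\bar e_i,\qquad \mathrm E[AY]=\bar e_i\bar\mu_i,\qquad \mathrm E[(1-A)Y]=(1-\bar e_i)\bar\mu_i .$$
Its law therefore does not depend on $\phi$. Given the covariates, the mixtures factor over the points, and points observed at most once contribute no Kullback–Leibler divergence.

For fixed $\varepsilon_i$, the four probabilities of $(A,Y)$ are bounded below and differ by $O(\phi_1/\alpha)$ between the families. By convexity of the divergence, a point observed $r\ge2$ times contributes at most $Cr\phi_1^2/\alpha^2$. The expected number of observations at such points is at most $m^2/k$. Pinsker's inequality finishes the proof. ∎

Suppose an estimator is valid on these families, with $\phi_1=zN^{-1/2}$ for a fixed $z\in(0,1]$. Validity along every sequence gives uniform bounds on the errors of the test $\hat\phi>\phi_1/2$. Each error probability is at most $\Phi\{-z/(2\sqrt C)\}+o(1)$, where $\Phi$ is the standard normal distribution function. The total variation distance between the mixtures must therefore satisfy
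$$\liminf{\rm TV}\ge c_1z,\tag{14}$$
where $c_1>0$ depends only on the constant in the definition of validity.

*Proof of Theorem 2.* Assume (a). On a vanishing but growing part of each sample, fit $e$, $\mu_0$ and $D$ by universally consistent regression (Stone, 1977), truncated to their ranges. Use these as the auxiliary fits, and replace each class by its convex hull with the corresponding fit.

The new entropies are at most $\mathcal H(\epsilon/2)+\log(C/\epsilon)$, so Condition 1 persists. We have $a_ea_\mu=0$ throughout the union model, and at each fixed law all fits are consistent. Theorem 1, conditional on these fits, gives (b). Clearly (b) implies (c).

Suppose (c) holds and (a) fails. By Lemma 6, one of the classes $s$-shatters $k$ points along a sequence with $s\to0$ and $ks^2\ge c_0>0$. Fix $\eta\in(0,1)$, and take $N=\lfloor\eta k\rfloor$ and $\alpha=1/M$. For a sufficiently small fixed $z>0$, Lemma 7 applies with $\phi_1=zN^{-1/2}$. It gives ${\rm TV}\le Cz\sqrt\eta$, with $C$ independent of $\eta$ and $z$. This contradicts (14) when $\eta$ is small. ∎

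*Proof of Theorem 3(ii).* The sum in Lemma 6 has $O(\log N)$ terms. Hence one of the classes $c\epsilon_N$-shatters at least $cN\log N$ points. Take $\phi_1=N^{-1/2}$, and let $\alpha\to0$ so slowly that $\alpha N^{1/2}\epsilon_N\to\infty$ and $\alpha^2\log N\to\infty$. Lemma 7 gives
$${\rm TV}\le C/(\alpha\sqrt{\log N})\to0,$$
contradicting (14). The claim follows with $\alpha_N=2\alpha$. ∎
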